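# Multivariable MRAC with Analytic Sensors: Solvability Conditions and Minimal-Feedback Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which memoryless real-analytic sensors permit model reference adaptive control (MRAC) of an unknown $M$-input, $M$-output minimum-phase linear plant with a known interactor, for bounded piecewise smooth references. The sensor may be non-invertible and known only to lie in a given class. Global asymptotic tracking with bounded signals is possible if and only if no affine symmetry of the class, compatible with the interactor, moves the target. For sensors that depend only on the tracking error, we also find the exact condition when an observable partial-state signal is added. It is the same for one scalar signal as for the full state.

The exact-tracking controller is an existence construction using noise-free data. The same conditions also characterize practical tracking of compact plant families under small noise, which needs only sampled measurements and finitely many models. Finally, for a known error sensor used alone and uniform relative degree, the optimal ultimate error over such a family at noise level $\nu$ is $O(\nu^{1/\mu})$, where $\mu$ is read from the sensor's Taylor series. This exponent is sharp when the family contains a specified integrating plant.

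## 1. Introduction

Model reference adaptive control makes the output of an uncertain plant follow that of a reference model while keeping all signals bounded. For multivariable minimum-phase plants, designs based on state feedback and on output feedback are well established [2], [3].

Song and Tao [1] connected these designs through a partial-state signal $y_0=C_0x$, and asked how few feedback signals are needed to track $M$ outputs. They showed that one scalar $y_0$ with $(A,C_0)$ observable is enough for the control law. Their adaptive law, however, is driven by all $M$ components of the tracking error.

**Open problems.** It remains to determine what the whole controller, including its adaptation, must measure. We study two problems.

**Problem 1. Sensors that permit multivariable MRAC.**

- Which sensors allow asymptotic tracking of all $M$ outputs of an unknown, possibly unstable plant?
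- What does a partial-state signal add?
- How few signals are enough?

**Problem 2. Robustness and accuracy with reduced feedback.**

- Do the answers survive sampling, noise and disturbances?
- How much accuracy is lost by using fewer signals?

**Research background.** The partial-state scheme was extended to uncertain reference models in [4], where adaptation still uses the tracking error. Extremum seeking uses scalar measurements of a special kind, namely costs or Lyapunov functions [5]. It has been combined with MRAC under full-state measurement [6].

For a given nonlinear system, Sontag [7] related regulation to indistinguishability of states, and Sussmann [8] proved the existence of universal distinguishing inputs in the analytic case. Stabilization without uniform observability is studied in [9]–[11]. The closest precedents for our symmetry test are the uniqueness of scalar linear–nonlinear–linear cascades up to scalings and delays [12], and the equivalence of observability and sensor aperiodicity for a class of known systems [13]. These works do not characterize the sensors that permit adaptive tracking of a general reference.

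We use several existing ideas. Probing for distinguishability comes from [7]–[9], and discarding falsified candidates from switching and unfalsified control [14], [15]. Lemma 3.2 is an elementary analogue of Norris-type lemmas [16], in which a rough input forces the coefficients of a vanishing signal to vanish. Section 5 uses the usual high-gain scaling.

For minimum-phase plants with a known interactor, analytic sensors and piecewise smooth references, the contributions are:

- a necessary and sufficient condition for global adaptive tracking and, for error sensors, its counterpart with partial-state feedback (Theorem 3.1);
- the equivalence of each condition with robust practical tracking on compact families, by a sampled-measurement controller whose input bound is independent of the accuracy (Theorem 4.1);
- the least number of output-related signals, which is $M$ for linear sensors and one for nonlinear sensors (Proposition 5.1); and
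- the sharp worst-case noise exponent for a known error sensor used alone, under uniform relative degree (Theorem 5.1).

Section 2 formulates the problems. Section 3 derives the solvability conditions, and Section 4 gives the robust design. Section 5 treats minimal feedback and optimal accuracy.

## 2. Motivations and Problem Statement

Section 2.1 recalls the standard setting, and Section 2.2 introduces general sensors.

### 2.1 Review of Multivariable MRAC

**Plant description.** The plant is

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B, \tag{1}
$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^M$. The matrices and the order $n$ are unknown.

We write $D=d/dt$, in the sense of distributions where necessary, and $W(s)[f]$ for a zero-state response. The word "piecewise" allows finitely many break points in each bounded interval.

**Control goal and plant assumptions.** Let $\xi_m(s)=\sum_{j=0}^{\rho}\Xi_js^j$ be a known modified left interactor [2], so that $W_m=\xi_m^{-1}$ is stable and strictly proper. The reference model is a minimal realization of $W_m$:

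$$
\dot x_m=A_mx_m+B_mr,\qquad y_m=C_mx_m. \tag{2}
$$

The tracking error is $e=y-y_m$. As in [1], we assume:

**(A1)** $(A,B,C)$ is stabilizable and detectable, with stable zeros. Equivalently, $\det(sI-A)\det G(s)$ is a Hurwitz polynomial.

**(A2)** $K_p=\lim_{s\to\infty}\xi_m(s)G(s)$ is finite and nonsingular.

Nothing else is known about $K_p$. The reference satisfies:

**(R)** $r$ is bounded and piecewise continuous, and $y_m$ is piecewise $C^\rho$.

The last requirement holds whenever $r$ is piecewise $C^{\rho-1}$. It is automatic for *uniform relative degree*, that is, when $\xi_m=p(s)I$ for a monic scalar polynomial $p$.

**Plant-model matching.** Define

$$
C_\xi=\sum_j\Xi_jCA^j,\qquad A_c=A-BK_p^{-1}C_\xi,\qquad \Gamma_q=[CB,\ldots,CA^{q-1}B],
$$

and put $\Gamma=\Gamma_\rho$. We need the following standard facts.

**Lemma 2.1.** *Under (A1) and (A2), $A_c$ is Hurwitz, $\Gamma$ has full row rank, and*

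$$
\xi_m(D)y=K_pu+C_\xi x,\qquad C(sI-A_c)^{-1}BK_p^{-1}=W_m(s). \tag{3}
$$

**Proof:** Polynomial division gives $\xi_mC=Q(s)(sI-A)+C_\xi$. Hence $\xi_mG=QB+C_\xi(sI-A)^{-1}B$, and (A2) forces $QB=K_p$. This gives the first identity in (3). It also gives $\xi_mC=Q(sI-A_c)$, and hence the second.

The polynomial $\det(sI-A_c)=\det(sI-A)\det(K_p^{-1}\xi_mG)$ is Hurwitz by (A1). Finally, if $a^{\rm T}\Gamma=0$, then $a^{\rm T}G=O(s^{-\rho-1})$. Thus $a^{\rm T}=(a^{\rm T}G)(\xi_mG)^{-1}\xi_m=O(1/s)$, so $a=0$. $\nabla$

We write $\Gamma^+=\Gamma^{\rm T}(\Gamma\Gamma^{\rm T})^{-1}$.

### 2.2 MRAC with a General Sensor

**Sensor description.** The output $y$ is not measured. Instead, the controller reads

$$
z=h(y,y_m)\in\mathbb R^{n_z}, \tag{4}
$$

where $h$ is an unknown member of a known nonempty class $\mathcal H$ of real-analytic maps on $\mathbb R^M\times\mathbb R^M$. The class need not be finitely parametrized. We call $h$ an *error sensor* if $h(y,c)=g(y-c)$.

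We consider two settings.

**Setting I.** Only $z$ is measured, and $\mathcal H$ is arbitrary.

**Setting II.** The class $\mathcal H$ consists of error sensors, and the partial-state assumption of [1] is added:

**(A3)** A signal $y_0=C_0x\in\mathbb R^{n_0}$ is also measured, where $n_0\ge1$ is fixed, $C_0$ is unknown and $(A,C_0)$ is observable.

A *system* is a plant satisfying (A1) and (A2), together with a sensor in $\mathcal H$ and, in Setting II, a matrix $C_0$ satisfying (A3). A *controller* is any deterministic causal rule that generates $u$ from the measurements, $r$ and $x_m(0)$, and gives unique closed-loop solutions.

**Problem 1. Exact tracking.** Find one controller such that $x$ and $u$ are bounded and $e(t)\to0$, for every system, all initial states $x(0),x_m(0)$, and every reference satisfying (R).

For the robust problem, a *bounded family* $(\mathcal C,R)$ consists of a number $R\ge1$ and a compact set $\mathcal C$ of systems of a common order $n$. Sensors carry the topology of uniform convergence on bounded sets. An *experiment with noise level $\nu$* uses a system in $\mathcal C$, subject to the following conditions:

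- $|x(0)|,|x_m(0)|\le R$.
- The input $r$ has at most $R$ break points in any unit interval. Between them, its derivatives of orders $0,\ldots,\max(\rho,2n)$ are continuous and bounded by $R$.
- A disturbance $d$ is added to $\dot x$, and noise is added to the measurements. Both are measurable and bounded by $\nu$.

**Problem 2. Robust practical tracking.** For every bounded family, find a constant $\bar X$ with the following property. For each $\varepsilon>0$ there are a controller, a level $\nu>0$ and a number $T_\varepsilon<\infty$ such that every experiment with noise level $\nu$ satisfies

$$
|x(t)|+|u(t)|\le\bar X\quad(t\ge0),\qquad \operatorname{meas}\{t:|e(t)|>\varepsilon\}\le T_\varepsilon. \tag{5}
$$

The best accuracy at a given noise level is studied in Section 5.2.

## 3. Solvability Conditions and Adaptive Design

We first identify an obstruction to tracking. We then show that, in its absence, probing recovers the tracking error up to a constant matrix, which is enough for adaptive control.

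### 3.1 Sensor Symmetries

Let $\mathcal T$ be the group of constant matrices $T$ for which $\xi_mT\xi_m^{-1}$ has a finite nonsingular limit as $s\to\infty$. Replacing $C$ by $TC$ preserves (A1) and (A2) exactly when $T\in\mathcal T$. For uniform relative degree, $\mathcal T$ consists of all invertible matrices.

A *symmetry at $c\in\mathbb R^M$* is a pair $(T,b)\in\mathcal T\times\mathbb R^M$ such that, for some $h,h'\in\mathcal H$,

$$
h'(Ty+b,c)=h(y,c)\qquad\text{for all }y. \tag{6}
$$

The *symmetry condition* means (S1) in Setting I and (S2) in Setting II:

**(S1)** For every $c$, every symmetry $(T,b)$ at $c$ satisfies $Tc+b=c$.

**(S2)** For every $c$, every symmetry $(T,0)$ at $c$ satisfies $Tc=c$. In addition, no sensor $g$ of the class is invariant under all translations along some line.

For error sensors, (S1) has a simple form: if $g'(Te+\beta)=g(e)$ for all $e$, with $T\in\mathcal T$, then $\beta=0$. In this case (S1) implies (S2).

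**Lemma 3.1.** *If the symmetry condition fails, neither Problem 1 nor Problem 2 is solvable. In Setting II, this remains true when the whole state is measured.*

**Proof:** Every plant $(A_m+B_mF,B_m,C_m)$ satisfies (A1) and (A2), because state feedback preserves $\det(sI-A)\det G$ and $K_p$. Put $J=-A_m^{-1}B_m\xi_m(0)$, so that $C_mJ=I$. The choice $x_m(0)=Jc$, $r\equiv\xi_m(0)c$ gives $y_m\equiv c$.

In each case below, we construct two systems whose measurements agree under every input. Any controller therefore applies the same input to both.

*Setting I.* Let (6) hold with $Tc+b\ne c$. Consider the integrating plant

$$
P_0:\quad (A,B,C)=(A_m+B_m\xi_m(0)C_m,\ B_m,\ C_m), \tag{7}
$$

for which $AJ=0$. Run it from the zero state with sensor $h$. Run $(A,B,TC)$ from the state $JT^{-1}b$ with sensor $h'$. Then $y'=Ty+b$, so the measurements agree when $y_m\equiv c$. However,

$$
e'-Te=Tc+b-c\ne0. \tag{8}
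$$

The two errors cannot be small at the same time, which excludes both objectives.

*Setting II.* Choose $F$ so that $A=A_m+B_mF$ has distinct eigenvalues different from $-1$. Since $A$ is cyclic, (A3) can be met for every $n_0\ge1$. If a symmetry $(T,0)$ moves $c$, run $(A,B_m,C_m)$ and $(A,B_m,TC_m)$ from the same state. Their states and measurements agree, and (8) applies.

Suppose instead that $g$ is invariant along a direction $a\ne0$. Append the filter $\zeta=(s+1)^{-\rho}[y_1]$ to this plant. The state matrix remains cyclic. Compare the two outputs $y$ and $y'=y+\theta a\zeta$, with $\theta>0$ small.

Both plants satisfy (A2). Their polynomials in (A1) acquire the Hurwitz factors $(s+1)^\rho$ and $(s+1)^\rho+\theta a_1$, respectively. Their states and measurements agree.

Take $y_m\equiv(1,0,\ldots,0)^{\rm T}$. If $e$ is bounded and $|e|\le\varepsilon$ outside a set of finite measure, then $\limsup|\zeta-1|\le\varepsilon$. For small $\varepsilon$, it follows that $|e'-e|\ge\theta|a|/2$ eventually. This again excludes both objectives. $\nabla$

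### 3.2 Recovery of the Tracking Error

**Probing signal.** Let $b_1,b_2,\ldots$ cycle through the standard basis of $\mathbb R^M$. Choose distinct times $\tau_i\in(0,1)$ such that the times belonging to each basis vector are dense. Define

$$
v(t)=\sum_{i:\,\tau_i\le t}2^{-i}b_i,\qquad 0\le t<1, \tag{9}
$$

and extend $v$ with period one. Then $|v|\le1$, one-sided limits exist everywhere, and the jump at $\tau_i$ is $2^{-i}b_i$.

This one probe extends any analytic identity from a trajectory to a family of affine subspaces.

**Lemma 3.2.** *On an open interval $I$, let $\dot\chi=\mathbf A\chi+\mathbf Bu$ with $u=\bar u+\delta v$, where $\bar u$ and $\delta>0$ are continuous. Let $c(\cdot)\in C^q(I)$, and let $F$ be real analytic on the whole space. If $F(\chi(t),c(t))=0$ on $I$, then*

$$
F(\chi(t)+w,c(t))=0\quad\text{for all }t\in I,\ \ w\in V_q:=\operatorname{im}[\mathbf B,\ldots,\mathbf A^{q-1}\mathbf B].
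$$

**Proof:** We prove the assertion for $V_j$ by induction, starting from $V_0=\{0\}$. Assume it for some $j<q$. Let $\Pi$ be the orthogonal projection onto $V_j^\perp$. Fix $w\in V_j$ and put

$$
\gamma(t)=(\Pi\chi(t)+w,\ c(t)).
$$

By the induction hypothesis, $F\circ\gamma=0$.

Since $\Pi\mathbf A^i\mathbf B=0$ for $i<j$, the curve $\gamma$ is $C^j$, and $(\Pi\chi)^{(j)}=\Pi\mathbf A^j\chi$. This last function has the one-sided derivatives $\Pi\mathbf A^j(\mathbf A\chi+\mathbf Bu(t\pm))$.

Let $\Phi$ be any analytic function with $\Phi\circ\gamma=0$. At a time congruent to $\tau_i$ modulo one, subtract the left derivative of $(\Phi\circ\gamma)^{(j)}$ from its right derivative. All terms cancel except

$$
2^{-i}\delta(t)\,\partial_\chi\Phi(\gamma(t))\,\Pi\mathbf A^j\mathbf Bb_i=0.
$$

By density and continuity, the derivative of $\Phi$ along each column of $\Pi\mathbf A^j\mathbf B$ vanishes on all of $\gamma$.

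These derivatives are again analytic, so the argument can be repeated. Every mixed derivative of $F$ along those columns therefore vanishes on $\gamma$. By analyticity, $F$ remains zero when any vector of $\operatorname{im}\Pi\mathbf A^j\mathbf B$ is added to the first component of $\gamma(t)$. Since $V_{j+1}=V_j+\operatorname{im}\Pi\mathbf A^j\mathbf B$, the induction is complete. $\nabla$

**Lemma 3.3.** *Assume the symmetry condition. Let two systems be driven on an open interval $I$ by the same input of the form in Lemma 3.2, with the same reference $y_m\in C^q(I)$, $q\ge\rho$. If their measurements agree on $I$, then there is $T\in\mathcal T$ such that*

$$
\Gamma_q'=T\Gamma_q,\qquad e'=Te\ \text{ on }I. \tag{10}
$$

*In particular, $\Gamma'^+e'=\Gamma^+e$ on $I$.*

**Proof:** Apply Lemma 3.2 to $\chi=(x,x')$ and $F=h(Cx,c)-h'(C'x',c)$. Let $V\subset\mathbb R^M\times\mathbb R^M$ be the column space of $\begin{bmatrix}\Gamma_q\\ \Gamma_q'\end{bmatrix}$. We obtain

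$$
h(a,y_m(t))=h'(a',y_m(t))\quad\text{for all }(a,a')\in(y(t),y'(t))+V. \tag{11}
$$

By Lemma 2.1, $V$ projects onto each factor. If $V$ contained $(0,a)$ with $a\ne0$, then (11) would make $h'(\cdot,y_m(t))$ invariant along $a$. Both (S1) and (S2) exclude this. They likewise exclude $(a,0)\in V$.

Thus $V$ is the graph of an invertible matrix $T$, and $\Gamma_q'=T\Gamma_q$. Since $G'-TG=O(s^{-\rho-1})$,

$$
\xi_mT\xi_m^{-1}=(\xi_mG'+O(1/s))(\xi_mG)^{-1}\longrightarrow K_p'K_p^{-1}.
$$

Hence $T\in\mathcal T$. By (11), the pair $(T,b(t))$ with $b=y'-Ty$ is a symmetry at $y_m(t)$. Put

$$
\beta=e'-Te=Ty_m+b-y_m.
$$

In Setting I, (S1) gives $\beta=0$ at once.

In Setting II, we have $g'(Tw+\beta(t))=g(w)$ for all $w$. Any difference of two values of $\beta$ is therefore a period of $g'$. The periods form a closed subgroup of $\mathbb R^M$ containing no line, and hence a discrete one. By continuity, $\beta$ is constant.

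We next show that $\beta\in\operatorname{im}(T-I)$. Let $a^{\rm T}(T-I)=0$. The affine function

$$
F_0(x,x')=\big(C_0x-C_0'x',\ \ a^{\rm T}(C'x'-TCx-\beta)\big)
$$

vanishes along the trajectory. Apply Lemma 3.2 with no reference argument and with $n+n'$ in place of $q$. It shows that $F_0$ vanishes on $\chi(t)+\mathcal V$, where $\mathcal V$ is the reachable subspace of the stacked system.

Fix $t_0\in I$. Then $F_0$ vanishes on $e^{\mathbf A(t-t_0)}\chi(t_0)+\mathcal V$ for $t\in I$, and by analyticity for all $t$. So $F_0$ remains zero under every continuation of the input after $t_0$.

Choose the continuation generated by a stabilizing state feedback for the first plant. Then $x\to0$, $u\to0$ and $C_0'x'=C_0x\to0$. By (A3), $x'\to0$. Hence $a^{\rm T}\beta=0$, as claimed.

Write $\beta=(T-I)c$. Then $g'(Ty-c)=g(y-c)$ for all $y$, so $(T,0)$ is a symmetry at $c$. Condition (S2) gives $\beta=0$.

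The last assertion follows from $(T\Gamma)^+=\Gamma^+T^{-1}$. $\nabla$

### 3.3 Adaptive Control for Exact Tracking

**Controller structure.** The input will have the form $u=\bar u+e^{-t}v$, with $\bar u$ piecewise continuous. Apply Lemma 3.3 between break points, with $q=\rho$. It shows that all systems and initial states consistent with the data on $[0,k]$ give the same signal

$$
\bar e=\Gamma^+e
$$

on that interval. Thus the data determine $\bar e$, although they need not determine $y$, the plant or the sensor.

A *model* is a plant $(\hat A,\hat B,\hat C)$ satisfying (A1) and (A2), together with an initial state. Its state $\hat x$ is driven by the actual input, and its error is $\hat e=\hat C\hat x-y_m$. The model is *valid at $k$* if $\hat\Gamma^+\hat e=\bar e$ on $[0,k]$. The true plant is always valid.

On $[0,1)$, apply $u=e^{-t}v$. On $[k,k+1)$, $k\ge1$, use the current model and apply

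$$
u=\hat K_p^{-1}(r-\hat C_\xi\hat x)+e^{-t}v. \tag{12}
$$

**Adaptive update law.** At time $1$, select a valid model. At each later integer time, keep the current model if it is still valid, and otherwise select a valid one.

**Theorem 3.1.** *In either setting, Problem 1 is solvable if and only if the symmetry condition holds. When it holds, the controller (12) changes its model at most $2M$ times, and every closed-loop solution is bounded with $e(t)\to0$ exponentially.*

**Proof:** Necessity is Lemma 3.1. The sufficiency proof has two parts.

*Finitely many changes.* Let $\omega=(u,y_m)$ along the actual solution. Let $\mathcal R_k$ be the module of polynomial rows $a(s)\in\mathbb R[s]^{1\times2M}$ with $a(D)\omega=0$ on $(0,k)$. These modules decrease with $k$, and their ranks lie between $0$ and $2M$.

Suppose that a model is valid at $k$ and that $\mathcal R_k$ and $\mathcal R_{k+1}$ have the same rank. Put $f=\hat\Gamma^+\hat e-\Gamma^+e$. With $p_0(s)=\det(sI-A)\det(sI-\hat A)$, there is a polynomial matrix $N(s)$ such that

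$$
p_0(D)f=N(D)\omega\quad\text{on }(0,\infty).
$$

Since $f=0$ on $[0,k]$, the rows of $N$ belong to $\mathcal R_k$. Equality of the ranks gives a nonzero scalar polynomial $\pi$ such that the rows of $\pi N$ belong to $\mathcal R_{k+1}$.

Hence $\pi(D)p_0(D)f=0$ on $(0,k+1)$, so $f$ is analytic there. As it vanishes on $(0,k)$, it vanishes on $[0,k+1]$, and the model is kept. Every change of model therefore lowers the rank, which can happen at most $2M$ times.

*Boundedness and tracking.* After the last change, Lemma 2.1 gives

$$
\dot{\hat x}=\hat A_c\hat x+\hat B\hat K_p^{-1}r+\hat Be^{-t}v,\qquad \xi_m(D)\hat e=\hat K_pe^{-t}v.
$$

Thus $\hat x$ and $u$ are bounded, and $\hat e\to0$ exponentially. The model remains valid, so $e=\Gamma\hat\Gamma^+\hat e\to0$ exponentially. Finally, $u$ and $y$ are bounded and $(A,C)$ is detectable, so $x$ is bounded. $\nabla$

**Remark 3.1.** This controller establishes solvability, but it is not a numerical algorithm. It compares exact records, selects from infinite sets and uses a probe with dense jumps. The next section shows that the symmetry condition keeps its role without these idealizations. $\square$

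## 4. Robust Design with Sampled Measurements

Assume the symmetry condition, and fix a bounded family $(\mathcal C,R)$. We use windows $I_k=[t_k,t_{k+1}]$, where $t_k=kL$ and $L$ is a positive integer. The symbol $\kappa$ denotes constants depending only on the family and the reference model. Constants $\kappa_L$ may also depend on $L$.

### 4.1 Controller Structure

**Uniform estimates.** The matrices $K_p^{-1}$ and $\Gamma^+$ are continuous on $\mathcal C$. Strict Lyapunov inequalities persist under small perturbations, so a finite cover gives $\lambda>0$ and, for each system, an observer gain $H_o$ with

$$
|H_o|\le\kappa,\qquad |e^{A_ct}|+|e^{(A-H_oC)t}|+|e^{A_mt}|\le\kappa e^{-\lambda t}. \tag{13}
$$

After decreasing $\lambda$, every solution of $\xi_m(D)f=0$ also satisfies $|f(t)|\le\kappa e^{-\lambda t}\max_{[0,1]}|f|$.

If $w$ is a constant linear combination of free output responses of two systems in $\mathcal C$, then

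$$
\max_{0\le j\le\rho}\ \max_{[0,3L]}|w^{(j)}|\le\kappa_L\max_{[0,L]}|w|. \tag{14}
$$

Indeed, each component solves a monic scalar equation of order $2n$ whose coefficients lie in a compact set. A solution with unit initial data cannot vanish on $[0,L]$, so (14) follows by compactness.

**Model selection.** The design parameters are $L$, a radius $X\ge1$, an amplitude $\delta\in(0,1]$ and an integer $\ell$. The controller stores a finite ordered list of systems in $\mathcal C$ and a finite set of states of norm at most $X$. It samples the measurements with period $1/\ell$. Its probe $v_\ell$ keeps only the terms $i\le\ell$ in (9), and is therefore piecewise constant.

At time $t_k$, $k\ge1$, a listed model and a listed state *fit* if the following test succeeds. Take the disturbance-free model solution, under the recorded input, that passes through that state at $t_k$. It must reproduce every sample in $[t_{k-2},t_k]\cap[0,\infty)$ within $1/\ell$.

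Starting with the first model, the controller keeps its current model whenever some state fits. Otherwise it advances to the next model that has a fitting state. It never moves backward in the list. Denote the selected solution by $\hat x_k$.

**Control law.** On $I_0$, apply $u=\delta v_\ell$. On $I_k$, $k\ge1$, apply

$$
u=\hat K_p^{-1}(r-\hat C_\xi\hat x_k)+\delta v_\ell. \tag{15}
$$

Whichever model is selected, (13) gives

$$
|\hat x_k(t)|+|u(t)|\le\kappa\big(Xe^{-\lambda(t-t_k)}+1\big),\qquad t\in I_k. \tag{16}
$$

In particular, $\bar u=u-\delta v_\ell$ and its Lipschitz constant between break points are at most $\kappa X$ on each window. Any solution of a system in $\mathcal C$ with norm at most $X$ at $t_k$ is bounded by $\kappa_LX$ on $[t_{k-2},t_{k+1}]\cap[0,\infty)$.

### 4.2 Stability and Tracking Properties

**Lemma 4.1.** *Fix $L$, $\delta$, a bound $U$ and $\eta>0$. There is an $\ell$ with the following property.*

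*Let two systems in $\mathcal C$ run without disturbance on a window, with the same reference from an experiment and the same input $\bar u+\delta v_\ell$. Suppose that their states, $\bar u$, and the Lipschitz constant of $\bar u$ between break points of $r$ are bounded by $U$. If their sampled measurements differ by at most $2/\ell$, then, with $S=\Gamma\Gamma'^+$,*

$$
|e-Se'|\le\eta\ \text{ on the window},\qquad |Ce^{At}B-SC'e^{A't}B'|\le\eta\ \text{ for }0\le t\le2L. \tag{17}
$$

**Proof:** Otherwise, take a counterexample for each $\ell$ and shift it to $[0,L]$. Put $q=\max(\rho,2n)$. Along a subsequence, the systems, the initial plant and reference states, and the break points converge. By the Arzelà–Ascoli theorem, we may also assume that, locally away from the limiting break points, $\bar u$ converges uniformly and $r$ converges in $C^{q-1}$.

Since $v_\ell\to v$ uniformly, the states converge uniformly. The samples become dense, so the limiting measurements agree. Lemma 3.3 gives $e'=Te$ and $\Gamma_q'=T\Gamma_q$ in the limit.

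As $q\ge2n$, the Cayley–Hamilton theorem extends the latter identity to all Markov parameters. Also, $S=T^{-1}$ in the limit. Both left sides of (17) therefore tend to zero uniformly, which is a contradiction. $\nabla$

**Theorem 4.1.** *In either setting, Problem 2 is solvable if and only if the symmetry condition holds. When it holds, (5) is achieved by the controller (15), with periodic sampling, finitely many models and a piecewise constant probe of amplitude at most $\varepsilon$.*

**Proof:** Necessity is Lemma 3.1. For sufficiency, $L$ and $X$ will depend only on the family. We then choose $\delta,\eta\le1$, obtain $\ell$ from Lemma 4.1 with $U=\kappa_LX$, and finally choose the lists and $\nu\le1$.

*Step 1: a fitting model remains available.* Let $x_k^\circ$ be the disturbance-free solution of the true plant with $x_k^\circ(t_k)=x(t_k)$. It differs from $x$ by at most $\kappa_L\nu$ on $[t_{k-2},t_{k+1}]\cap[0,\infty)$.

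The sensors in $\mathcal C$ are equicontinuous on bounded sets. We can therefore take the lists so fine, and $\nu$ so small, that two properties hold whenever $|x(t_k)|\le X$. First, $x_k^\circ$ reproduces the samples in the fitting interval within $1/\ell$. Second, one fixed listed model close to the true system has a fitting state. As long as the states $x(t_k)$ stay in this ball, the controller never passes that model.

*Step 2: boundedness.* Suppose that $|x(t_i)|\le X$ for $1\le i\le k$. Apply Lemma 4.1 to $x_k^\circ$ and $\hat x_k$ on $I_{k-1}$. The signal

$$
y_k^\circ-S\hat y_k=e_k^\circ-S\hat e_k+(I-S)y_m
$$

is bounded by $\kappa$ there.

Starting from $t_{k-1}$, this signal is the sum of a free response and a forced response. By (16) and (17), the forced response is at most $2L\eta\kappa X$ on $I_{k-1}\cup I_k$. We require $\eta$ to make this at most one. By (14), the whole signal is then bounded by $\kappa_L$ on $I_k$, independently of $X$. Hence

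$$
|y(t)|+|u(t)|\le\kappa Xe^{-\lambda(t-t_k)}+\kappa_L,\qquad t\in I_k.
$$

Writing $\dot x=(A-H_oC)x+Bu+H_oy+d$ and using (13), we obtain

$$
|x(t)|\le\kappa(1+t-t_k)e^{-\lambda(t-t_k)}X+\kappa_L,\qquad t\in I_k. \tag{18}
$$

Choose $L$ so that $\kappa(1+L)e^{-\lambda L}\le1/2$. Then choose $X\ge2\kappa_L$, large enough also to bound $x$ on $I_0$. It follows that $|x(t_{k+1})|\le X$. By induction, the controller is always defined, and (16) and (18) give a bound $\bar X$ independent of $\varepsilon$.

*Step 3: tracking.* Suppose that the same model is selected at $t_j,\ldots,t_{k+1}$, where $1\le j\le k$. For $j\le i\le k$, both $\hat x_i$ and $\hat x_{i+1}$ fit the samples on $I_{i-1}$. By Lemma 4.1, with $S=I$, the free response

$$
w_i=\hat C(\hat x_{i+1}-\hat x_i)
$$

is at most $\eta$ on $I_{i-1}$. By (14), it and its first $\rho$ derivatives are at most $\kappa_L\eta$ on $I_i\cup I_{i+1}$.

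The state used in (15) jumps at $t_{i+1}$ by $\Delta_i=(\hat x_{i+1}-\hat x_i)(t_{i+1})$. The effect of this jump on the closed-loop model output is $f_i(t)=\hat Ce^{\hat A_ct}\Delta_i$. Since $\hat A=\hat A_c+\hat B\hat K_p^{-1}\hat C_\xi$, variation of constants and (3) give

$$
f_i=w_i(t_{i+1}+\cdot)-W_m(s)\big[\xi_m(D)w_i(t_{i+1}+\cdot)\big].
$$

Thus $|f_i|\le\kappa_L\eta$ on $[0,1]$. Since $\xi_m(D)f_i=0$, it follows that $|f_i(t)|\le\kappa_L\eta e^{-\lambda t}$ for all $t\ge0$.

By (3), the forced responses of the model output and of $y_m$ to $r$ cancel. Adding the initial response, the probe response and the effects of the jumps gives

$$
|\hat e_k|\le\kappa Xe^{-\lambda(k-j)L}+\kappa\delta+\kappa_L\eta\quad\text{on }I_k.
$$

Now apply Lemma 4.1 to $x_{k+1}^\circ$ and $\hat x_{k+1}$ on $I_k$. Since $\hat e_{k+1}=\hat e_k+w_k$,

$$
|e|\le\kappa Xe^{-\lambda(k-j)L}+\kappa\delta+\kappa_L(\eta+\nu)\quad\text{on }I_k. \tag{19}
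$$

Choose $j_0$ so that the first term is at most $\varepsilon/2$ for $k-j\ge j_0$. Choose $\delta\le\varepsilon$, $\eta$ and $\nu$ so that the other terms total at most $\varepsilon/2$.

Each model accounts for at most $j_0+1$ windows on which $|e|$ can exceed $\varepsilon$. If the list has $N$ models, (5) holds with $T_\varepsilon=L(1+N(j_0+1))$. $\nabla$

## 5. Toward Minimal-Feedback Multivariable MRAC

We now use the solvability conditions to count feedback signals, and then quantify the cost of reducing their number.

### 5.1 MRAC with the Fewest Feedback Signals

Call a sensor class *sufficient* if Problems 1 and 2 are solvable.

**Proposition 5.1.** *Under the assumptions of Section 2:*

1. *A known linear sensor $z=C_ze$ is sufficient if and only if $\operatorname{rank}C_z=M$. This holds in both settings, even if the whole state is also measured.*
2. *The class of all scalar analytic functions $g(e)$ with a unique global minimizer at $0$ is sufficient in Setting I.*
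3. *The scalar sensor $z=e_1e_2\cdots e_M$ is sufficient in Setting I.*
4. *The reference-independent scalar sensor $z=y_1+y_2^3+\cdots+y_M^{2M-1}$ is sufficient in Setting I.*
5. *The sensor $z=|e-a|^2$, with $a\ne0$ known, is insufficient in both settings.*
6. *The angle sensor $z=(\cos e_i,\sin e_i)_{i=1}^M$ is insufficient in Setting I and sufficient in Setting II.*
7. *For $\xi_m=\operatorname{diag}(p_1,p_2)$, the sensor $z=e_1+e_2^2$ is sufficient in Setting I if and only if $\deg p_1>\deg p_2$.*

**Proof:** We check the symmetry condition in each case.

(1) Full column rank leaves only the identity symmetry. Otherwise, the sensor is invariant along $\ker C_z$.

(2) A symmetry maps the minimizer to the minimizer.

(3) The origin is the only point where the product vanishes to order $M$, so every affine symmetry fixes it.

(4) In (6), the terms of degree $2M-1$ force the last row of $T$ to equal that of $I$. The terms of degree $2M-2$ then force the last component of $b$ to vanish. Subtracting the last summand and repeating gives $(T,b)=(I,0)$.

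(5) The pair $(-I,0)$ is a symmetry at $c=-a$, and it moves $c$.

(6) The symmetries are exactly the pairs $(I,b)$ with $b\in2\pi\mathbb Z^M$.

(7) The affine maps preserving this sensor are

$$
(e_1,e_2)\mapsto(e_1\mp2\theta e_2-\theta^2,\ \pm e_2+\theta),\qquad\theta\in\mathbb R.
$$

They move the origin exactly when $\theta\ne0$. In that case, their linear parts belong to $\mathcal T$ exactly when $p_1/p_2$ is proper. $\nabla$

Case (1) shows that the $M$ output readings used for adaptation in [1] cannot be replaced by fewer fixed linear combinations. Cases (2)–(4) show that one nonlinear scalar can replace both those readings and $y_0$. In case (3), for $M\ge2$, the reading $z=0$ does not even imply $e=0$.

### 5.2 Optimal Tracking Accuracy

**Sensor order.** Consider Setting I with one known error sensor $g$ satisfying (S1). The subspaces

$$
\mathcal N_j=\{a\in\mathbb R^M:\ \partial_ag(e)=O(|e|^j)\text{ as }e\to0\}
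$$

decrease from $\mathcal N_0=\mathbb R^M$. Their intersection is zero, because $g$ is analytic and has no translation symmetry. The *order* $\mu$ of $g$ is the least $j$ with $\mathcal N_j=\{0\}$.

For a bounded family, define

$$
\varepsilon^*(\nu)=\inf_{\text{controllers}}\ \sup_{\text{experiments}}\ \limsup_{t\to\infty}|e(t)|.
$$

The experiments have noise level $\nu$. The controllers may depend on $\nu$ and must keep $x$ and $u$ bounded, with bounds that may also depend on $\nu$.

For uniform relative degree, (S1) says that the group $\mathcal G$ of invertible affine maps preserving $g$ consists of linear maps. We need three quantitative consequences.

**Lemma 5.1.** *Assume uniform relative degree. Let $K,K'$ range over a compact set of invertible matrices, and let $e,e'$ range over a closed ball. There are $\kappa,\varepsilon_0>0$ such that:*

*(i) Some $T\in\mathcal G$ satisfies*

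$$
|K'-TK|\le\kappa\max_{|w|\le1}|g(e+Kw)-g(e'+K'w)|.
$$

*(ii) Uniformly, $|e-e'|\to0$ as $\max_{|w|\le1}|g(e+Kw)-g(e'+Kw)|\to0$.*

*(iii) If $|e|,|e'|\le\varepsilon_0$ and $0<\sigma\le\varepsilon_0$, then*

$$
|e-e'|\le\kappa\sigma^{1-\mu}\max_{|w|\le\sigma}|g(e+Kw)-g(e'+Kw)|.
$$

**Proof:** (i) Write $\phi(w)=e+Kw$, and give affine maps a Euclidean norm. If the assertion fails, there are sequences $\phi_k\to\phi$ and $\phi_k'\to\phi'$ with $\operatorname{dist}(\phi_k',\mathcal G\phi_k)>0$ and

$$
\max_{|w|\le1}|g(\phi_k(w))-g(\phi_k'(w))|=o\big(\operatorname{dist}(\phi_k',\mathcal G\phi_k)\big). \tag{20}
$$

The distances are bounded, so analyticity gives $g\circ\phi=g\circ\phi'$. Thus $\phi'\in\mathcal G\phi$, and the distances tend to zero.

Each orbit is closed within the invertible affine maps. For large $k$, there is therefore a nearest point $\psi_k\in\mathcal G\phi_k$ to $\phi_k'$. The difference $\phi_k'-\psi_k$ is orthogonal to $Z\circ\psi_k$ for every affine vector field $Z$ whose flow lies in $\mathcal G$. Along a subsequence, the normalized differences converge to a unit affine map $\Delta$ orthogonal to all such $Z\circ\phi'$.

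Dividing (20) by the distance gives $\partial g(\phi'(w))\Delta(w)=0$ on the unit ball, and hence everywhere. The flow of $Z=\Delta\circ\phi'^{-1}$ therefore preserves $g$. This makes $\Delta$ orthogonal to itself, a contradiction.

(ii) Otherwise, compactness and analyticity would produce a nonzero translation in $\mathcal G$.

(iii) For $e\ne e'$, put $a=(e-e')/|e-e'|$. Then

$$
\frac{g(e+Kw)-g(e'+Kw)}{|e-e'|}=\int_0^1\partial_ag\big(e'+\theta(e-e')+Kw\big)\,d\theta.
$$

Since $\mathcal N_\mu=\{0\}$, the Taylor polynomial of degree $\mu-1$ of the right side at $w=0$ is uniformly bounded away from zero when $\varepsilon_0$ is small. Its remainder is uniformly $O(|w|^\mu)$. By equivalence of norms on polynomials, the maximum on $|w|\le\sigma$ is at least a positive constant times $\sigma^{\mu-1}$ for small $\sigma$. $\nabla$

**Theorem 5.1.** *In Setting I, let $g$ be a known analytic error sensor of order $\mu$ satisfying (S1), and fix a bounded family. There are $\kappa_-,\kappa_+>0$ such that, for all sufficiently small $\nu>0$:*

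*(a) If the family contains the plant $P_0$ in (7), then $\varepsilon^*(\nu)\ge\kappa_-\nu^{1/\mu}$.*

*(b) If the relative degree is uniform, then $\varepsilon^*(\nu)\le\kappa_+\nu^{1/\mu}$.*

**Proof of (a):** Choose a unit vector $a\in\mathcal N_{\mu-1}$, so that $|\partial_ag(w)|\le\kappa|w|^{\mu-1}$ for $|w|\le1$. Suppose that a controller guarantees $\limsup|e|<\varepsilon\le1/4$. Run it on $P_0$ with zero reference and no noise. Then $|e|\le\varepsilon$ after some time $t_0$.

Let $\theta(t)$ be zero until $t_0$ and then rise to $3\varepsilon$, slowly enough that $d=\dot\theta Ja$ satisfies $|d|\le\nu$. Under the same input, this disturbance changes the error to $e+\theta a$, because $AJ=0$ and $CJ=I$. Moreover,

$$
|g(e+\theta a)-g(e)|\le\kappa(4\varepsilon)^\mu.
$$

If this bound is at most $\nu$, measurement noise can cancel the difference. The controller then applies the same input, and the error is eventually at least $2\varepsilon$. This contradiction proves (a).

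**Proof of (b):** The controller briefly scans the sensor around the current error and uses the resulting estimate for feedback. All constants below are independent of $\nu$.

*Step 1: scanning.* Put $\tau=\nu$ and $u=\bar u+w^{(\rho)}$. The smooth signal $w$ is supported in the intervals $(k\tau,k\tau+\nu\tau)$. In the $k$th interval, it stays in the ball $|w|\le\sigma_k\le1$ and visits a finite $\nu$-dense subset of that ball, where the sensor is read. Define

$$
\tilde x=x-\sum_{j<\rho}A^jBw^{(\rho-1-j)},\qquad \tilde e=C\tilde x-y_m.
$$

Uniform relative degree gives $CA^jB=0$ for $j<\rho-1$, and $CA^{\rho-1}B=K_p$. Hence

$$
\dot{\tilde x}=A\tilde x+B\bar u+(d+A^\rho Bw),\qquad e=\tilde e+K_pw. \tag{21}
$$

The term in parentheses is uniformly bounded.

*Step 2: scaled error dynamics.* Let $E$ have the blocks $E_j=\tau^j(CA^j\tilde x-y_m^{(j)})$, $0\le j<\rho$. Put $E^*(t)=\max_{[0,t]}|E|$.

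By (21), the vector $\tilde x-BK_p^{-1}CA^{\rho-1}\tilde x$ obeys a linear equation with the Hurwitz matrix $A_c$. Its only inputs are the signals $CA^j\tilde x$, $j<\rho$, and a bounded term. Thus

$$
|\tilde x|\le\kappa\tau^{1-\rho}(1+E^*). \tag{22}
$$

Set $\bar u=\tau^{-\rho}\hat K^{-1}\hat u$, with $\hat K$ and $\hat u$ chosen below. Differentiating $E$ gives

$$
\tau\dot E=A_0E+B_0K_p\hat K^{-1}\hat u+O\big(\tau(1+E^*)\big), \tag{23}
$$

where $(A_0,B_0)$ consists of $M$ chains of $\rho$ integrators. The initial value $E(0)$ is uniformly bounded.

*Step 3: calibration.* In the first period, take $\bar u=0$ and $\sigma_0=1$. The readings give the function $w\mapsto g(e(0)+K_pw)$ within $O(\nu)$. Choose an initial error and a gain $\hat K$ from their compact ranges to minimize the largest mismatch.

Lemma 5.1(i) gives $T\in\mathcal G$ with $\hat K=TK_p+O(\nu)$. Both $T$ and $T^{-1}$ are uniformly bounded for small $\nu$. Since $g\circ T=g$, we may multiply $e$, $\tilde e$, the blocks of $E$, and $K_p$ by $T$ in the analysis. We may thus assume $K_p=\hat K+O(\nu)$.

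*Step 4: feedback.* The zero-order-hold discretization of the integrator chains, with period one and output $E_0$, is controllable and observable. Fix a strictly proper linear compensator that stabilizes it. Start this compensator at zero, feed it estimates $\hat e_k$ of $\tilde e(k\tau)$, and let $\hat u$ be its held output.

Put $\beta_k=|\hat e_k-\tilde e(k\tau)|$. The perturbation of the nominal loop in (23) is at most $\kappa\nu$ times one plus the running maximum of the loop state. For small $\nu$, it can be absorbed in the variation-of-constants estimate. Hence, as long as $\beta_i\le1$ for $i<k$, the loop state is uniformly bounded through period $k$. For some $\lambda>0$, we then have

$$
|E(t)|\le\kappa\Big(e^{-\lambda k}+\sum_{i<k}e^{-\lambda(k-i)}\beta_i+\nu\Big),\qquad k\tau\le t\le(k+1)\tau. \tag{24}
$$

In particular, $|\dot{\tilde e}|\le\kappa/\tau$, so $\tilde e$ moves by $O(\nu)$ during a scan. The readings therefore give $w\mapsto g(\tilde e(k\tau)+\hat Kw)$ within $O(\nu)$ on $|w|\le\sigma_k$. Choose $\hat e_k$ to minimize the largest mismatch over a ball known to contain $\tilde e(k\tau)$. Then

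$$
\max_{|w|\le\sigma_k}\big|g(\hat e_k+\hat Kw)-g(\tilde e(k\tau)+\hat Kw)\big|\le\kappa\nu. \tag{25}
$$

*Step 5: reducing the scan.* Fix $\bar\beta\in(0,1]$ and $k_0\ge1$ so that, for small $\nu$, (24) gives $|E|\le\varepsilon_0$ whenever $k\ge k_0$ and all earlier $\beta_i$ are at most $\bar\beta$.

For $k<k_0$, use $\sigma_k=1$ and the fixed ball supplied by (24). Lemma 5.1(ii) and (25) give $\beta_k\le\bar\beta$ for small $\nu$.

For $k\ge k_0$, repeat one scan of radius $\sigma_k=\nu^{1/\mu}$, and estimate within the ball of radius $\varepsilon_0$. Lemma 5.1(iii) gives

$$
\beta_k\le\kappa\nu\sigma_k^{1-\mu}=\kappa\nu^{1/\mu}\le\bar\beta.
$$

This closes the induction. Equations (21) and (24) now give $\limsup|e|\le\kappa\nu^{1/\mu}$. The signals $x$ and $u$ are bounded by (22), the boundedness of the loop state and the eventual periodicity of $w$. $\nabla$

**Corollary 5.1.** *Under all the hypotheses of Theorem 5.1, a sensor with fewer than $M$ components has optimal error at least of order $\sqrt\nu$. The single sensor $|e|^2$ attains this order. A full-rank linear sensor gives order $\nu$, and the product $e_1\cdots e_M$ gives order $\nu^{1/M}$.*

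**Proof:** If $n_z<M$, the Jacobian of $g$ at zero has a nonzero kernel, so $\mu\ge2$. The three named sensors have orders $2$, $1$ and $M$, respectively. $\nabla$

## 6. Conclusions

For unknown minimum-phase plants with a known interactor and piecewise smooth references, one geometric condition decides whether an analytic sensor class permits adaptive tracking: its admissible affine symmetries must fix the target. For error sensors, an observable partial-state signal weakens this requirement to (S2), whatever its dimension. The same conditions decide robust practical tracking on compact families.

One nonlinear scalar can thus replace $M$ linear output readings. For a known analytic error sensor used alone and uniform relative degree, the worst-case cost of this reduction is given by the sharp exponent $1/\mu$.

The constants in the robust design come from compactness and are not explicit, and no numerical study is reported. The controller attaining the optimal exponent uses inputs that may grow as $\nu\to0$. Efficient implementations, non-analytic sensors and the optimal exponent for general interactors remain open.
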